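# Robust Federated Personalised Mean Estimation at Every Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust federated personalised mean estimation, each client holds a sample from an equal-weight mixture of $k$ unit-variance Gaussians and wants the mean of its own component. Corrupted clients, in ratio $c/k$ to the uncorrupted ones, send false data to the server. Managoli, Prabhakaran and Diggavi showed that the error is roughly linear in $c/k$ when the means are more than $13.5$ apart. We ask how much separation this linear law needs. For every minimum separation $D\ge0$ and all $1\le c\le k$, we show that the min-max excess mean squared error with many clients is, up to absolute constants,
$$\frac ck\sqrt{\ell\log\ell},\qquad \ell=3+\log_+\min\Big\{\frac kc,\frac1D\Big\}.$$
The linear law therefore holds at every positive separation and fails at separation zero. We also determine the order of the empirical Bayes regret under Huber contamination for arbitrary priors.

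## I. Introduction

Personalised federated learning lets clients with little data borrow information from others whose data are similar. A corrupted client can exploit this by posing as a similar client. Managoli, Prabhakaran and Diggavi [1] isolated the difficulty in a scalar Gaussian mixture model. They found that the error of the average uncorrupted client grows about linearly with the ratio of corrupted to uncorrupted clients.

Their explanation rests on separation. When the components are far apart, a false report can affect only one of them, so the adversary has to divide its budget. When the components overlap, this accounting is unavailable. Very different configurations of means can produce nearly the same data, and a few false reports could conceal changes to many components at once.

This leads to our question: *is the linear law a property of personalisation, or of separation?* Overlap causes error even when the mixture is known, so we measure the excess error over an oracle that knows the component means.

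**Contributions** (see Sections III, IV and V).

- We give an attack whose damage per corrupted client is unbounded as the separation and the corruption ratio tend to zero (Theorem 1). Cancellation between many components confines the difference of two mixtures to a narrow bump. The bump is placed on the steep tail of a large cluster.
- We give an algorithm that matches this attack up to an absolute constant at every separation (Theorem 2). It fits a mixture underneath the data and uses the unexplained mass near a client's sample to decide how far that client should trust the fit.
- For arbitrary priors in any fixed dimension, we show that contamination at level $\varepsilon\to0$ costs $\Theta\big(\varepsilon\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)$ in empirical Bayes regret (Theorem 3).

*Related work:* The model is from [1], which gives a lower bound proportional to $c/k$ and an upper bound for $D>13.5$. Other formulations of robust personalisation appear in [2], [3]. The contamination model is Huber's [4], and we use the standard two-point argument for it; see [5].

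Our excess error is the regret of empirical Bayes theory. The closest result there is due to Jung and Gao [6]. For priors on a fixed compact set, they bound the contamination term in the regret by $\varepsilon^{2-o(1)}$. Theorem 3 shows that the exponent drops to one once supports of length $O(\sqrt{\log(1/\varepsilon)})$ are allowed. Jiang and Zhang [7] bound a regularised regret by the squared Hellinger distance times a cubed logarithm, and Chen and Wu [8] sharpen this under conditions on the priors. We borrow from [7] the idea of regularising the denominator in Tweedie's formula, but our regulariser depends on location and on the data.

The analysis also draws on classical ideas. Lemma 4 is a quantitative relative of the critical Phragmén–Lindelöf argument behind Hardy's uncertainty principle [9]. Its logarithm is the one that occurs in polynomial inequalities for the weight $e^{-|x|}$, studied by Freud, Giroux and Rahman and by Nevai and Totik; see [10], [11]. Lemma 9 is a local form of Bohr's inequality for functions with a spectral gap. We prove the versions that we need.

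## II. Problem Statement

We use the model of [1]. There are $(k+c)m$ clients, each corrupted independently with probability $c/(k+c)$. Let $U$ be the set of uncorrupted clients. Each $i\in U$ independently draws $\theta_i$ uniformly from $\mu_1,\dots,\mu_k\in\mathbb R$ and observes $X_i\sim\mathcal N(\theta_i,1)$. The configuration $\mu$ is *admissible* if $|\mu_i-\mu_j|\ge D$ for $i\neq j$. We allow $D=0$.

An adversary $\mathcal A$, who knows $\mu$ but does not see the draws of the uncorrupted clients, chooses the remaining reports. A server $\mathcal S$ receives all reports and makes an unrestricted broadcast. Client $i$ applies an algorithm $\mathcal C$ to the broadcast and $X_i$, obtaining $\hat\theta_i$. The parameters $k,c,D$ are known.

Let $\varphi$ be the standard normal density, and put
$$p(x)=\sum_{j=1}^k\varphi(x-\mu_j),\qquad s=p'/p.$$
Thus $p$ has mass $k$. By Tweedie's formula, an oracle knowing $\mu$ would use the posterior mean $x+s(x)$. Write $\operatorname{mmse}(\mu)$ for its mean squared error (MSE). We study
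$$\mathcal E(m)=\inf_{\mathcal S,\mathcal C}\ \sup_{\mathcal A,\ \mu\text{ admissible}}\ \mathbb E\Big[\frac1{|U|}\sum_{i\in U}\big((\hat\theta_i-\theta_i)^2-\operatorname{mmse}(\mu)\big)\Big],$$
where an empty average is zero.

The min-max MSE $K(m)$ of [1] satisfies
$$\mathcal E(m)\le K(m)\le\mathcal E(m)+\sup_\mu\operatorname{mmse}(\mu).$$
The last term is negligible for large $D$. For small $D$ and large $k$ it is close to $1$, the error without collaboration, and then $K(m)$ no longer reveals the effect of corruption.

Condition on $U\ni i$, on the other clients' reports, and on any randomness in the algorithms. Then $\hat\theta_i=\delta_i(X_i)$ for a fixed function $\delta_i$. By orthogonality, the conditional excess MSE of client $i$ is
$$\frac1k\int p(x)\big(\delta_i(x)-x-s(x)\big)^2dx.\tag{1}$$

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$, and we take $1/0=\infty$.

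## III. Results

Let $\ell=3+\log_+\min\{k/c,\,1/D\}$.

**Theorem 1 (Lower Bound).** *For all $1\le c\le k$, all $D\ge0$ and all $m$,*
$$\mathcal E(m)\gtrsim\frac ck\sqrt{\ell\log\ell}.$$

The condition $c\ge1$ gives the adversary at least one component's worth of clients. Some such condition is needed: for $k=1$ and small $c$, a rule based on the median has limiting error $O(c^2)$.

**Theorem 2 (Asymptotic Upper Bound).** *For all $k\ge1$, $c>0$ and $D\ge0$,*
$$\limsup_{m\to\infty}\mathcal E(m)\lesssim\frac ck\sqrt{\ell\log\ell}.$$

For $c\ge1$ and small $\varepsilon=c/k$, the two theorems give the following picture.

| Separation | Order of the excess MSE |
|---|---|
| $D\gtrsim1$ | $\varepsilon$ |
| $\varepsilon\le D\ll1$ | $\varepsilon\sqrt{\log(1/D)\,\log\log(1/D)}$ |
| $0\le D\le\varepsilon$ | $\varepsilon\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}$ |

So the linear law does not require that clients can be clustered. It holds uniformly in $k$ even when neighbouring components overlap almost completely. For separated mixtures, Theorem 2 also replaces the $(c/k)^{2/9}$ term that [1] obtains at very small corruption ratios by a linear term.

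The same argument applies to arbitrary mixing distributions. Let $G$ be any probability measure on $\mathbb R^d$ and let $p$ be the density of $G*\mathcal N(0,I_d)$. Suppose the server knows exactly the measure $q=p\,dx+\nu$, where $\nu\ge0$ is arbitrary of mass $\varepsilon$. Up to normalisation, this is Huber's model with unlimited data. Define
$$\mathcal E_d^*(\varepsilon)=\inf_{q\mapsto\delta_q}\ \sup_{G,\nu}\int p(x)\,\|\delta_q(x)-x-\nabla\log p(x)\|^2dx.$$

**Theorem 3 (Arbitrary Priors).** *For $0<\varepsilon\le1$ and $\ell=3+\log(1/\varepsilon)$,*
$$\varepsilon\sqrt{\ell\log\ell}\ \lesssim\ \mathcal E_d^*(\varepsilon)\ \lesssim\ d\,\varepsilon\sqrt{\ell\log\ell}.$$
*The lower bound already holds for priors on a segment of length $O(\sqrt\ell)$.*

## IV. Lower Bound

The lemmas of this section are proved in Appendix A. For positive smooth functions $p_0,p_1$ and a set $I$, write
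$$\mathcal J_I(p_0,p_1)=\int_I\frac{p_0p_1}{p_0+p_1}\Big(\frac{p_1'}{p_1}-\frac{p_0'}{p_0}\Big)^2.$$

**Lemma 1.** *If $p_0,p_1$ come from admissible configurations and $\|p_1-p_0\|_1\le2c$, then $\mathcal E(m)\ge\mathcal J_{\mathbb R}(p_0,p_1)/(2(k+c))$.*

The adversary therefore wants $\log(p_1/p_0)$ to change rapidly while $\|p_1-p_0\|_1$ stays small.

Suppose that $p_1-p_0$ is a bump of height $A$, and that both densities have order $A$ at its peak. Add to both mixtures a cluster at distance about $R$, so heavy that its tail also has height $A$ there. This tail swamps the bump within distance $O(1/R)$, which makes $\mathcal J\gtrsim AR$. The cluster needs $e^{O(R^2)}$ components, so $R$ can be of order $\sqrt\ell$.

The damage depends on the height of the bump, whereas the cost is its area. The next lemma makes the bump narrower than a Gaussian without making the two densities large at its peak. Let $H_n=\sum_{j\le n}1/j$.

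**Lemma 2.** *For each integer $n\ge1$ there is a real function $\sigma$ such that $f=\sigma*\varphi$ satisfies*
$$f(0)=1,\qquad \|f\|_\infty\le1,\qquad\|f\|_1\lesssim H_n^{-1/2},$$
*and*
$$\int|\sigma|\varphi\lesssim1,\qquad|\sigma(\theta)|\lesssim2^ne^{-\theta^2/4}.$$

We discretise the positive and negative parts of $\sigma$ into equal-weight components and add the heavy cluster.

**Lemma 3.** *There is an absolute constant $n_0\ge1$ with the following property. For each integer $n\ge n_0$ there are $e^{-3n}$-separated sets $\Theta_0,\Theta_1\subset[-2\sqrt n,2\sqrt n+2]$, of equal size at most $e^{3n}$, such that the functions $f_t=\sum_{\theta\in\Theta_t}\varphi(\cdot-\theta)$ satisfy:*

1. $\|f_1-f_0\|_1\le2$.
2. *If $p_0,p_1$ are smooth and $f_t\le p_t\le f_t+1$ on $[0,1]$, then $\mathcal J_{[0,1]}(p_0,p_1)\gtrsim\sqrt{n\log n}$.*

*Proof of Theorem 1.* Let $n=\lfloor(\ell-3)/3\rfloor$, and suppose first that $n\ge n_0$. Then $ce^{3n}\le k$ and $e^{-3n}\ge D$.

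Build configuration $t\in\{0,1\}$ from $\lfloor c\rfloor$ translates of $\Theta_t$, using the same translations for both values of $t$. Complete both configurations to $k$ means by adding common points. Place the translates and the added points sufficiently far from one another. Then both configurations are admissible, and part 2 of Lemma 3 applies at each translate. Hence
$$\|p_1-p_0\|_1\le2c,\qquad \mathcal J_{\mathbb R}(p_0,p_1)\gtrsim c\sqrt{n\log n},$$
and Lemma 1 gives the claim.

If $n<n_0$, then $\ell$ is bounded. Use the same construction with $\Theta_0=\{0\}$ and $\Theta_1=\{1\}$. As the spacings grow, the contribution of each translate of $[0,1]$ tends to the positive constant $\mathcal J_{[0,1]}(\varphi,\varphi(\cdot-1))$. Lemma 1 gives $\mathcal E(m)\gtrsim c/k$. ∎

## V. Algorithm and Asymptotic Analysis

The first subroutine finds an admissible mixture that fits underneath the reports and smooths what is left over. The second forms a convex combination of the fitted posterior mean and the client's own sample. Set
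$$\omega(x)=e^{-|x|},\qquad\lambda=\sqrt{\log\ell},\qquad\eta=m^{-1/3},$$
$$T(t)=\frac{t\,\ell}{\max\{\ell,\log(1/t)\}},\qquad T(0)=0.\tag{2}$$
The increasing function $T$ discounts residuals that are far too small to hide a component.

**Algorithm 1: Fit and Smooth** (run on all reports except the client's own)

1. Let $q$ place mass $1/m$ at each report.
2. Find an admissible $\hat\mu$ such that $\hat p=\sum_j\varphi(\cdot-\hat\mu_j)$ satisfies $\int_J\hat p\le q(J)+2\eta$ for every interval $J$.
3. Put $\hat\nu=q-\hat p\,dx$ and $g=\lambda(\hat\nu*\omega+4k\eta)$.
4. Return $\hat p$ and $\rho=T(g)$.

**Algorithm 2: Local Estimate** (run on the client's sample $x$)

1. If Algorithm 1 found no fit, return $x$.
2. Otherwise return $x+\dfrac{\hat p'(x)}{\hat p(x)+\rho(x)}$.

For measurability, the fit is the first successful member of a fixed dense sequence of admissible configurations. Leaving out a client's own report is possible because the server may broadcast all reports.

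We now outline the analysis; the proofs are in Appendix B. The main step is a converse to Lemma 2, which limits how sharply the difference of two mixtures can concentrate.

**Lemma 4.** *Let $n\ge3$ be real and $r=(\log n)^{-1/2}$. Suppose that $f$ is entire and that, for all $y\in\mathbb R$ and $z\in\mathbb C$,*
$$|f(iy)|\le Pe^{y^2/2},\qquad|f(z)|\le Be^{|z|^2},\qquad\int_{\mathbb R}|f|\,\omega\le W.$$
*Then $|f(z)|\lesssim P+W/r+e^{-2n}B$ for $|z|\le r$.*

We apply it in a deterministic setting that covers both Theorem 2 and Theorem 3.

**Setting.** Let $\ell\ge3$ and $\lambda=\sqrt{\log\ell}$. Let $G,\hat G$ be nonzero finite positive measures on $\mathbb R$, and write
$$p=G*\varphi,\quad\hat p=\hat G*\varphi,\quad u=p-\hat p,\quad P=p+\hat p,\quad B=(G+\hat G)*\omega.$$
Let $g$ and $h>0$ be functions such that
$$\lambda\,u_+*\omega\le g\le h,\qquad\lambda\,|u|*\omega\le h,\qquad h(x)\le e^{|x-y|}h(y).\tag{3}$$
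Assume one of the following.

- **(a)** $G$ and $\hat G$ are sums of unit point masses, $B\le e^\ell(1+h)$, and $T$ is given by (2).
- **(b)** $B\le e^\ell h$ and $T(t)=t$.

Put $\rho=T(g)$ and $b=T(h)$. The algorithm knows $g$, while $h$ is used only in the analysis.

**Lemma 5.** *In this setting, at every point of $\mathbb R$,*
$$|u|+|u'|/\lambda\lesssim b^{2/3}(P+b)^{1/3},\qquad u_+\lesssim(\rho/b)^{1/8}(P+b).$$

The first bound says that the fit is accurate wherever the density is well above $b$. The second says that the fit cannot fall far below the truth without leaving a residual. The remaining error arises where a density crosses the level $b$. Let $\psi(t)=\min\{t,1/t\}^{1/8}$.

**Lemma 6.** *Let $f=\Gamma*\varphi$ for a nonzero finite positive measure $\Gamma$. Suppose that $\Gamma*\omega\le e^N\beta$ on an interval $I$ of length one, where $N\ge1$ and $\beta>0$. Then*
$$\int_I\psi(f/\beta)\,(f'/f)^2\lesssim\sqrt N.$$

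Together these bound the error on each unit interval.

**Lemma 7.** *In the above setting, for every interval $I$ of length one,*
$$\int_Ip\Big(\frac{p'}p-\frac{\hat p'}{\hat p+\rho}\Big)^2\lesssim\sqrt\ell\int_Ih.$$

For the output of Algorithm 1, we can choose $h$ with total mass $O(\lambda c)$, apart from terms that vanish as $m\to\infty$. Summing Lemma 7 over unit intervals then gives Theorem 2. This sum takes the place of the sum over components in [1].

## VI. Discussion

Any positive separation preserves the linear cost of corruption. As $D\to0$, the best coefficient, uniformly over $k$ and $c$, grows as $\sqrt{\log(1/D)\log\log(1/D)}$. The first factor reflects the steepness of the tail of a crowded cluster. The second reflects how much cancellation can narrow the difference between two mixtures.

We have not optimised the absolute constants, and the explicit constant of [1] is better in its main regime. Our upper bound is asymptotic in $m$, and we make no claim about the running time of the fitting step. Theorem 3 is sharp in $\varepsilon$ for each fixed $d$, but we do not claim that its dependence on $d$ is optimal.

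## Appendix A. Lower Bound Proof

### Proof of Lemma 1

Since $\int\max\{p_0,p_1\}\le k+c$, there is a function $q\ge\max\{p_0,p_1\}$ of mass $k+c$. Under configuration $t$, let the adversary draw its reports independently from $(q-p_t)/c$. In both cases the reports are then i.i.d. with density $q/(k+c)$. The function $\delta_i$ therefore has the same law in both cases, and it is independent of the event $i\in U$.

The quantity (1) is nonnegative, so we may replace $1/|U|$ by $1/((k+c)m)$. With $s_t=p_t'/p_t$, the objective under configuration $t$ is at least the average over all clients $i$ of
$$\frac1{k+c}\,\mathbb E\int p_t(\delta_i-x-s_t)^2.$$
For every real $v$,
$$p_0(v-s_0)^2+p_1(v-s_1)^2\ge\frac{p_0p_1}{p_0+p_1}(s_1-s_0)^2.$$
Averaging over $t$ finishes the proof. ∎

### Proof of Lemma 2

Define
$$F_n(w)=\prod_{j=1}^n\Big(1-\frac{iw}j\Big),\tag{4}$$
$$Q(w)=\frac{F_n(-w)-F_n(w)}{2iH_nw}=\frac i{2H_n}\int_{-1}^1F_n'(tw)\,dt.$$
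Then $Q$ is an even real polynomial with $Q(0)=1$.

For real $w$, the product formula for $\sinh$ gives $|F_n(w)|\le e^{\pi|w|/2}$. Each factor has modulus at least one, so $|F_n'|\le H_n|F_n|$ and $|F_n''|\le H_n^2|F_n|$. Using the two expressions for $Q$ and the identity $wQ'=(wQ)'-Q$, we obtain
$$|Q(w)|\le e^{\pi|w|/2}\min\Big\{1,\frac1{H_n|w|}\Big\},\qquad|Q'(w)|\le e^{\pi|w|/2}\min\Big\{H_n,\frac2{|w|}\Big\}.$$

Put $a=\sqrt{H_n}$ and $f(x)=Q(x^2/16)e^{-x^2/4}$. Since $\pi/32<1/8$, for real $x$ we have
$$|f(x)|\le\min\{1,16/(ax)^2\},\qquad|f'(x)|\lesssim\min\{a^2|x|,1/|x|\}.$$
This gives the three assertions about $f$, together with $\|f\|_2^2\lesssim1/a$ and $\|f'\|_2^2\lesssim a$.

Let $\tau(\theta)=\frac1{2\pi}\int f(y)e^{-iy\theta}dy$, which is a real polynomial times $e^{-\theta^2}$. Set $\sigma=\tau/\varphi$. By Fourier inversion, analytic continuation and the evenness of $Q$,
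$$\sigma*\varphi(x)=e^{-x^2/2}\int e^{x\theta}\tau(\theta)\,d\theta=e^{-x^2/2}f(-ix)=f(x).$$
By Cauchy–Schwarz and Plancherel,
$$\Big(\int|\sigma|\varphi\Big)^2=\|\tau\|_1^2\le\frac\pi a\int(a^2+\theta^2)\tau^2\lesssim\frac{a^2\|f\|_2^2+\|f'\|_2^2}a\lesssim1.$$

For the pointwise bound, let $t\ge0$. The product $\prod_{j\le n}(1+t/j)$ is the coefficient of $x^n$ in $(1-x)^{-t-1}$. Evaluating at $x=1/2$ shows that it is at most $2^{n+1}e^t$. The integral formula for $Q$ then gives $|Q(w)|\le2^{n+1}e^{|w|}$ on $\mathbb C$, so
$$|f(y+iv)|\le2^{n+1}e^{-3y^2/16+5v^2/16}.$$
Move the contour defining $\tau(\theta)$ to $v=-2\theta$. This gives $|\tau(\theta)|\lesssim2^ne^{5\theta^2/4-2\theta^2}$, and hence $|\sigma(\theta)|\lesssim2^ne^{-\theta^2/4}$. ∎

### Proof of Lemma 3

Take $\sigma$ and $f$ from Lemma 2, and let $a=\sqrt{H_n}$ and $R=2\sqrt n$. Throughout, $n$ is sufficiently large.

*Truncation.* We have $\int_{|\theta|>R}|\sigma|\lesssim(2/e)^n$ and $|\int\sigma|=|\int f|\lesssim1/a$. Therefore
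$$\sigma_*=\sigma\mathbf 1_{[-R,R]}-\Big(\int_{-R}^R\sigma\Big)\mathbf 1_{[0,1]}$$
has integral zero and satisfies $\|\sigma_*-\sigma\|_1\lesssim1/a$. It follows that $\|\sigma_**\varphi\|_1\le C/a$ for an absolute constant $C$. Put $A=a/C$, so that $A\asymp\sqrt{\log n}$.

*Discretisation.* On $[-R,R]$, define
$$d_1=A(\sigma_*)_++\gamma(1+\theta^2),\qquad d_0=A(-\sigma_*)_++\gamma(1+\theta^2).$$
These have equal mass, and we choose $\gamma\in[10,11]$ to make that mass an integer. For each $t$, cut $[-R,R]$ into intervals $J$ of unit $d_t$-mass, and place a point at the $d_t$-barycentre of each. Since $d_t\le e^n$, every barycentre is at least $e^{-n}/2$ from the ends of its interval. The points are thus $e^{-n}$-separated, and there are at most $2Re^n$ of them.

Each $J$ has length at most one, so $1+\theta^2$ varies on it by a factor of at most three. Hence $|J|\le3/(\gamma(1+\theta^2))$ for all $\theta\in J$. Integrating over $\theta$ gives $\sum_J|J|^2\le3\pi/10<1$.

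Both $\|\varphi''\|_1$ and $\|\varphi''\|_\infty$ are less than one. By Taylor's formula, moving the mass of $J$ to its barycentre changes $d_t*\varphi$ by at most $|J|^2/2$ in either norm. The total change is less than $1/2$ for each $t$.

*The heavy cluster.* Add to both sets the points $R+1+je^{-3n}$, $j=0,1,\dots$, stopping as soon as their contribution to the density at $0$ reaches $A$. Each point in $[R+1,R+2]$ contributes at least $\varphi(R+2)=e^{-2n-O(\sqrt n)}$, so fewer than $e^{3n}/2$ points are needed. Their contribution is at most $A+1$ at $0$, and at least $Ae^{Rx}$ at every $x\in[0,1]$.

This defines $\Theta_0,\Theta_1$ with the required size and separation. The cluster cancels in $f_1-f_0$, so
$$\|f_1-f_0\|_1\le A\|\sigma_**\varphi\|_1+1\le2.$$

*The error.* Let $p_0,p_1$ be as in part 2. On $[0,1]$ we have $|p_1-p_0-Af|\lesssim1$. Also $\int|\sigma_*|\varphi\lesssim1$. Consequently, for $x\in[0,1]$,
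$$p_1(0)-p_0(0)\ge A/2,\quad p_0(0)\lesssim A,\quad|p_1(x)-p_0(x)|\le2A,\quad p_t(x)\ge Ae^{Rx}.$$
So $\xi=\log(p_1/p_0)$ satisfies $\xi(0)\ge\xi_0$ for an absolute constant $\xi_0\in(0,1)$, and $|\xi(x)|\le2e^{-Rx}$. At $x_1=R^{-1}\log(4/\xi_0)\le1$ we have $\xi(x_1)\le\xi_0/2$. By Cauchy–Schwarz,
$$\mathcal J_{[0,1]}(p_0,p_1)\ge\frac A2\int_0^{x_1}(\xi')^2\ge\frac{A\xi_0^2}{8x_1}\gtrsim AR\asymp\sqrt{n\log n}.\qquad∎$$

## Appendix B. Algorithm Analysis

### Proof of Lemma 4

Let $N=\lceil2n\rceil$. Using the polynomial (4), put
$$V(w)=(1-iw/r^2)^2F_N(w)^6.$$
If $\operatorname{Im}w\ge0$, then $|1-iw/j|^2\ge1+|w|^2/j^2$. If also $|w|\le N$, at least $|w|-1$ factors of $F_N$ have modulus at least $\sqrt2$. Since $3\log2>2$, on this half-disc
$$|V(w)|\gtrsim(1+|w|^2/r^4)\,e^{2|w|}.$$
On the circle $|w|=4r^2$ we have $|V(w)|\le25e^{24r^2H_N}\lesssim1$, because $H_N\le3\log n$.

The function $f(\sqrt w)/V(w)$, with the square root in the first quadrant, is analytic in the half-disc and continuous on its closure. We bound the integral of its modulus over the three parts of the boundary.

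- On $[0,N]$, substitute $w=y^2$. The integral is
$$\lesssim\int_0^\infty|f(y)|e^{-2y^2}\frac{2y}{1+y^4/r^4}\,dy\lesssim rW.$$
- On $[-N,0]$, it is $\lesssim P\int_0^\infty(1+t^2/r^4)^{-1}dt\lesssim r^2P$.
- On the arc, it is $\lesssim N\cdot Be^N\cdot r^4N^{-2}e^{-2N}\le r^2e^{-2n}B$.

The total is $\lesssim r^2M$, where $M=P+W/r+e^{-2n}B$.

Take $z$ in the open first quadrant with $|z|=2r$. Since $4r^2<4$ and $N\ge6$, the point $z^2$ is at distance at least $\frac12\operatorname{Im}z^2$ from the boundary. Cauchy's formula gives
$$|f(z)|\,|\operatorname{Im}z^2|\lesssim r^2M.$$
The hypotheses are unchanged when $f(z)$ is replaced by $f(-z)$ or $\overline{f(\bar z)}$. The last inequality therefore holds on the whole circle $|z|=2r$.

On that circle, $|1-(z/2r)^4|=|\operatorname{Im}z^2|/(2r^2)$. By the maximum principle, $|(1-(z/2r)^4)f(z)|\lesssim M$ inside it. For $|z|\le r$ the first factor has modulus at least $15/16$. ∎

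### Two auxiliary lemmas

**Lemma 8.** *Let $f$ be entire, real on $\mathbb R$, and bounded by $M$ on $|z|\le r$. Then*
$$|f(0)|+r|f'(0)|\lesssim M^{1/4}\Big(\frac1r\int_{-r}^r|f|\Big)^{3/4},\qquad f(0)_+\lesssim\Big(\frac Mr\int_{-r}^rf_+\Big)^{1/2}.$$

*Proof.* Scale so that $r=M=1$, and assume $f\not\equiv0$. Put $\alpha=\frac12\int_{-1}^1|f|\in(0,1]$. For $t\le1/2$, the Taylor polynomial $\Pi$ of degree six satisfies $|f-\Pi|\le2t^7$ on $[-t,t]$. By equivalence of norms on polynomials of this degree,
$$|f(0)|+t|f'(0)|\lesssim t^{-1}\int_{-t}^t|\Pi|\lesssim\alpha/t+t^7.$$
Divide by $t$ and take $t=\alpha^{1/8}/2$ to obtain the first bound.

For the second, $|f'|\le2$ on $[-1/2,1/2]$. If $f(0)>0$, it follows that $f\ge f(0)/2$ on $[-f(0)/4,f(0)/4]$, so $\int_{-1}^1 f_+\ge f(0)^2/4$. ∎

**Lemma 9.** *Let $f=\sigma*\varphi$, where $\sigma$ is a finite signed measure supported outside $(-R,R)$. Suppose that $\int\varphi\,d|\sigma|\le M$ and that $|f|\le M$ on $|z|\le r$, where $r\le1$. Then, for each integer $j\ge2$,*
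$$|f(0)|+|f'(0)|/R\le C_jM(rR)^{-j},$$
*where $C_j$ depends only on $j$.*

*Proof.* The function
$$v(y)=e^{-y^2/2}f(iy)=\int e^{iy\theta}\varphi(\theta)\,d\sigma(\theta)$$
is bounded by $M$ on $\mathbb R$ and by $2M$ on the complex disc of radius $r$. Its Taylor polynomial $\Pi$ of degree $j-1$ satisfies
$$|v(y)-\Pi(y)|\le C_j'M|y/r|^j\qquad(y\in\mathbb R).$$
For $|y|\le r/2$ this follows from Cauchy's estimates. For larger $|y|$, bound $v$ and each term of $\Pi$ separately.

Fix a Schwartz function $\chi$ whose Fourier transform is supported in $(-1,1)$ and equals one near zero. By the support assumption on $\sigma$, the function $v(y/R)$ integrates to zero against both $\chi$ and $\chi'$. The moments of $\chi$ of positive order vanish, so
$$\int\Pi(y/R)\chi(y)\,dy=f(0),\qquad\int\Pi(y/R)\chi'(y)\,dy=-if'(0)/R.$$
Subtracting and using the bound on $v-\Pi$ proves the lemma. ∎

### Proof of Lemma 5

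Fix $x$, and evaluate all functions at $x$ unless indicated. Let $n=\max\{\ell,\log(1/h)\}$ in case (a), and $n=\ell$ in case (b). In both cases
$$b=h\ell/n,\qquad B\le2e^{2n}h.\tag{5}$$
We also have
$$\rho/b\ge(g/h)^2.\tag{6}$$
This is immediate in case (b), and when $g=0$. Otherwise it follows from $\max\{\ell,\log(1/g)\}\le n+\log(h/g)\le nh/g$.

For real $y,v$, the inequality $\varphi\le\omega$ gives
$$|u(x+y+iv)|\le e^{v^2/2}P(x+y)\le e^{v^2/2+|y|}B\le2Be^{y^2+v^2}.$$
Lemma 4 therefore applies to $u(x+\cdot)$, with parameters $P$, $2B$ and $W=h/\lambda$. Put $r=(\log n)^{-1/2}$ and $\kappa=1/(r\lambda)\in[1,n]$. By (5),
$$|u(x+z)|\lesssim\kappa(P+h)\qquad(|z|\le r).\tag{7}$$

By (3), the averages of $|u|$ and $u_+$ over $[x-r,x+r]$ are $\lesssim\kappa h$ and $\lesssim\kappa g$ respectively. Lemma 8 gives
$$|u|+r|u'|\lesssim\kappa\,h^{3/4}(P+h)^{1/4},\tag{8}$$
$$u_+\lesssim\kappa\,(g/h)^{1/2}(P+h).\tag{9}$$
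If $n=\ell$, then $\kappa=1$, $r=1/\lambda$ and $b=h$. The lemma then follows from (6), (8) and (9).

It remains to treat case (a) with $h=e^{-n}<e^{-\ell}$. We claim that
$$|u|+|u'|\lesssim n^{-30}(P+h).\tag{10}$$
If $P>e^{-n/2}$, then (8) gives $|u|+|u'|\lesssim n^2e^{-3n/8}(P+h)$, which is enough.

If $P\le e^{-n/2}$, every atom $\theta$ of $G+\hat G$ satisfies $\varphi(x-\theta)\le e^{-n/2}$, because it has mass at least one. Thus $(x-\theta)^2\ge n-\log2\pi\ge n/3$. Apply Lemma 9 to $u(x+\cdot)$ with $R=\sqrt{n/3}$, using (7). Since $rR\gtrsim n^{1/4}$, we get $|u|+|u'|\lesssim n^{3/2-j/4}(P+h)$ for fixed $j$. Taking $j=126$ proves (10).

Now take the geometric mean of (8) and (10) with weights $8/9$ and $1/9$. As $\kappa/r\le n^2$,
$$|u|+|u'|\lesssim n^{-1}h^{2/3}(P+h)^{1/3}\le b^{2/3}(P+b)^{1/3}.$$
Similarly, the geometric mean of (9) and (10) with equal weights gives
$$u_+\lesssim(g/h)^{1/4}(P+h)/n\le(\rho/b)^{1/8}(P+b).\qquad∎$$

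### Proof of Lemma 6

Put $\xi=\log(f/\beta)$. Then $\xi'(x)$ is the mean of $\theta-x$ under the probability measure $\varphi(x-\theta)\,d\Gamma(\theta)/f(x)$. Since $e^{t^2/4}\varphi(t)\le2\omega(t)$, Jensen's inequality gives, on $I$,
$$(\xi')^2\le4\log\frac{2\,\Gamma*\omega}f\le4(N+1+|\xi|).$$
The integrand in the lemma therefore satisfies
$$e^{-|\xi|/8}(\xi')^2\lesssim\sqrt N\,e^{-|\xi|/16}|\xi'|.$$

Fix $x_0\in I$. The function $\zeta(x)=\xi(x)+(x-x_0)^2/2$ is convex, being the logarithm of a positive mixture of exponentials. On $I$, it differs from $\xi$ by at most one in both value and derivative. It has at most two intervals of monotonicity, so
$$\int_Ie^{-|\xi|/16}|\xi'|\lesssim1+\int_Ie^{-|\zeta|/16}|\zeta'|\le1+2\int_{\mathbb R}e^{-|t|/16}dt\lesssim1.\qquad∎$$

### Proof of Lemma 7

Write $s=p'/p$, $\hat s=\hat p'/\hat p$ and $v=\hat p'/(\hat p+\rho)$. We first show that
$$p(s-v)^2\lesssim\lambda^2b+b\,\psi(p/b)\,s^2+b\,\psi(\hat p/b)\,\hat s^2.\tag{11}$$
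By Lemma 5, there is an absolute constant $A_0\ge4$ such that $P\ge A_0b$ implies $|u|\le P/2$.

*Suppose that $P\ge A_0b$.* Then $p\asymp\hat p\asymp P$ and $p\ge b$. Use the identity
$$s-v=\frac{s(\rho-u)+u'}{\hat p+\rho}.$$
Lemma 5 and $\rho\le b$ give $p(s-v)^2\lesssim b(b/p)^{1/3}(s^2+\lambda^2)$, which implies (11).

*Suppose that $P<A_0b$.* Then $ps^2\lesssim b\,\psi(p/b)s^2$. Lemma 5 gives $p\le\hat p+u_+\lesssim\hat p+b^{7/8}\rho^{1/8}$. Since $\rho^{1/8}\big(\hat p/(\hat p+\rho)\big)^2\le\hat p^{1/8}$,
$$pv^2\lesssim(\hat p+b^{7/8}\hat p^{1/8})\,\hat s^2\lesssim b\,\psi(\hat p/b)\,\hat s^2.$$
This proves (11).

Fix $x_0\in I$, and let $n$ be as in the proof of Lemma 5. By (3), on $I$ the function $n$ changes by at most one, and $h$ and $b$ change by bounded factors. By (5), Lemma 6 applies to both $p$ and $\hat p$, with $\beta=b(x_0)$ and $N\asymp n(x_0)$. The integral of (11) over $I$ is therefore at most a constant times the value at $x_0$ of
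$$\lambda^2b+b\sqrt n\le h\log\ell+h\ell/\sqrt n\lesssim h\sqrt\ell.$$
Finally, $h(x_0)\lesssim\int_Ih$. ∎

### Proof of Theorem 2

Fix $k,c,D$. All $o(1)$ terms below are uniform over $\mu$, the adversary and the client.

*The good event.* Fix $i\in U$. Write the measure in Algorithm 1 as $q=p_m+\nu$, where $p_m$ and $\nu$ come from the uncorrupted and corrupted reports respectively. Let $\Omega$ be the event that
$$\Big|p_m(J)-\int_Jp\Big|\le\eta\quad\text{for all intervals }J.$$
By Hoeffding's inequality, $\big||U|-km\big|\le\eta m/4$ except with probability exponentially small in $m^{1/3}$. Given any such $U$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that $\Omega$ also fails with probability exponentially small in $m^{1/3}$.

The function $\omega(x-\cdot)$ is an average of indicators of intervals. Whenever a fit is found, we therefore have $\hat\nu*\omega\ge-2\eta$ and $g\ge2\eta$. Hence, in all cases,
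$$|\delta_i(x)-x|\le k/T(2\eta),\tag{12}$$
which is polynomially bounded in $m$. By Cauchy–Schwarz,
$$p(x)s(x)^2\le\sum_j(x-\mu_j)^2\varphi(x-\mu_j).\tag{13}$$
So (1) is always polynomially bounded, and the exceptional events contribute $o(1)$.

*Verifying the setting.* Work on $\Omega$. The true configuration passes the test in Algorithm 1 with slack $\eta$. So every sufficiently close admissible configuration also passes, and a fit is found. Let $G$ and $\hat G$ be the counting measures of $\mu$ and $\hat\mu$. For every interval $J$,
$$\hat\nu(J)\ge\Big(\int_Ju\Big)_+-2\eta.$$

The function $e^{x^2/2}u(x)$ is a real exponential sum with at most $2k$ terms. It therefore vanishes identically or has at most $2k-1$ real zeros. Splitting $J$ into at most $2k$ intervals of constant sign gives
$$\int_Ju_+\le\hat\nu(J)+4k\eta.$$
Averaging over intervals yields $\lambda\,u_+*\omega\le g$. Taking $J=\mathbb R$, and using $\int u=0$ and $\hat\nu(\mathbb R)\le c$, yields $\|u\|_1\le2c+8k\eta$. Also $\nu(\mathbb R)\le c+\eta$.

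Define
$$h=\lambda\big(|u|*\omega+\nu*\omega+5k\eta\big)+\frac ckB.$$
Since $\hat\nu=u\,dx+\nu+(p_m-p\,dx)$, we have $g\le h$. The remaining parts of (3) are immediate. By construction $B\le(k/c)h$. If $D>0$, separation also gives
$$B\le\frac4{1-e^{-D}}\le4(1+1/D).$$
Using the first bound when $k/c\le1/D$ and the second otherwise, we obtain $B\le e^\ell(1+h)$. Thus case (a) holds.

*Summation.* Let $Z$ be the union of the intervals $[j,j+1]$, $j\in\mathbb Z$, that come within distance $\log m$ of a true mean. Then $|Z|\lesssim k\log m$. Since $\int B=4k$,
$$\int_Zh\lesssim\lambda c+o(1).$$
By Lemma 7, the contribution of $Z$ to (1) is $\lesssim(c/k)\lambda\sqrt\ell+o(1)$. By (12), (13) and the Gaussian tail bound, its complement contributes $o(1)$. Averaging over $i\in U$ and taking expectations proves the theorem. ∎

### Proof of Theorem 3

*Upper bound.* Given $q$, choose any probability measure $\hat G$ whose Gaussian mixture density satisfies $\hat p\,dx\le q$. The true prior is one such choice. Let $\hat\nu$ be the density of the absolutely continuous part of $q-\hat p\,dx$, and put $u=p-\hat p$. Then $u_+\le\hat\nu$ almost everywhere, $\int\hat\nu\le\varepsilon$ and $\|u\|_1\le2\varepsilon$.

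Fix a coordinate $j$. On each line parallel to the $j$-th axis, $p$ and $\hat p$ are convolutions of $\varphi$ with nonzero finite positive measures. Take all convolutions along that line, and set
$$g_j=\lambda\,\hat\nu*\omega,\qquad h=\lambda(\hat\nu+|u|)*\omega+\varepsilon B.$$
On almost every line, (3) and case (b) hold, and $\int B=2\int(p+\hat p)$ along the line. Hence $\int_{\mathbb R^d}h\lesssim\lambda\varepsilon$.

Estimate the $j$-th coordinate by $x_j+\partial_j\hat p/(\hat p+g_j)$. Sum Lemma 7 along each line and integrate over the lines. This bounds the excess error in coordinate $j$ by $O(\varepsilon\lambda\sqrt\ell)$. Now sum over $j$.

*Lower bound.* Let $k=\lceil1/\varepsilon\rceil$ and $n=\lfloor\frac13\log k\rfloor$. If $n\ge n_0$, take $\Theta_0,\Theta_1$ from Lemma 3. Complete both to $k$ points by adding copies of $-2\sqrt{\log k}$. These contribute at most one to the density on $[0,1]$. The resulting $p_0,p_1$ satisfy
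$$\|p_1-p_0\|_1\le2,\qquad\mathcal J_{\mathbb R}(p_0,p_1)\gtrsim\sqrt{\ell\log\ell}.$$
If $n<n_0$, use $\Theta_0=\{0\}$ and $\Theta_1=\{1\}$ instead. Only finitely many $k$ occur in this case, and $\mathcal J_{\mathbb R}(p_0,p_1)>0$ for each, so the same bounds hold.

Give each point mass $1/k$ and place it on the first coordinate axis. The maximum of the two mixture densities has mass at most $1+1/k\le1+\varepsilon$, so both priors are consistent with a common $q$. The pointwise inequality in the proof of Lemma 1, applied to the first coordinate, gives
$$\mathcal E_d^*(\varepsilon)\ge\frac{\mathcal J_{\mathbb R}(p_0,p_1)}{2k}\gtrsim\varepsilon\sqrt{\ell\log\ell}.$$
Both priors lie on a segment of length $O(\sqrt\ell)$. ∎
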